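# ON THE PRICE OF CERTIFIED PATH FOLLOWING FOR POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $H:R^{n+1}\to R^n$ be a polynomial map of degree $d$ with rational coefficients, and let $\kappa$ bound the condition of a regular solution path. Suppose that an ideal predictor-corrector method can cover the path in $N$ straight steps, where Newton's corrector returns quadratically to the path from every point of each predictor segment. We give a deterministic algorithm that knows nothing of these steps, cannot jump paths, and needs $N(nd)^{O(\log\log\kappa)}$ steps of polynomial bit cost. Under the randomized exponential time hypothesis, an exponent of order $\log\log\kappa$ is necessary for every algorithm, even for quadratic $H$. If the ideal steps pass a Kantorovich-type test with a fixed margin, the factor is polynomial in $n$, $d$ and $\log\kappa$.

AMS Subject Classifications - 65H20, 65H10, 68Q17

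Key Words - Path following, predictor-corrector methods, certification, instance optimality

## SIGNIFICANCE AND EXPLANATION

A path following code that takes long steps may land on the wrong curve. A code that proves each step correct may take far more steps than the curve requires. It is natural to ask how much of this loss is unavoidable.

For polynomial equations we compare one certified method, problem by problem, with a method that is told the best possible directions and step lengths. When the correctors of the latter converge quadratically, the loss is at most quasi-polynomial in the length of the input. Under a standard hypothesis of complexity theory, no reliable method has a polynomial loss.

## §1. INTRODUCTION

Continuation methods solve a system of equations by tracing a curve $y(p)$, $0\le p\le\bar p$, on which

$$H(y(p))=0,\qquad H:R^{n+1}\to R^n .$$

In the method of Garcia and Li [8], one moves from a point $y^k$ of the curve to a predictor

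$$y^k+h\,\Delta p_k\,b^k,\qquad 0<h\le1,$$

and returns by Newton's method in the hyperplane normal to $b^k$. They prove finite termination when $\Delta p_k$ is a *maximal* safe step. This step is defined by the outcome of the corrector, and no way of computing it is given. We ask how nearly an actual algorithm can match such an ideal method.

The question persists as the gap between heuristic and certified tracking, which Bürgisser, Cucker and Lairez [5, §1.2] single out. Certified methods rest on Newton estimates [4, 12, 18] or on interval and Taylor enclosures [10, 13, 15]. Their known step bounds are weighted lengths of the path [4, 12, 16, 18]. These can be exponential in $\log\kappa$, where $\kappa$ is a condition number, even when one ideal step suffices. The parallel lines $(x-t)(x-t-1/\kappa)=0$ are an example. One may also certify a heuristic run afterwards [11, 17]. Lee [17] bounds the number of certification attempts by the size of the certificate found, which need not be the smallest one.

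The closest guarantee in form is that of Allamigeon, Dadush, Loho, Natura and Végh [1], and we borrow their point of view. Their interior point method is within a polynomial factor of the best piecewise linear trajectory, with no dependence on a condition number. It is specific to the central path of a linear program. For homotopies given by circuits, finding the endpoint is PSPACE-complete [9], but that result concerns exponentially long paths.

In this paper $H$ is polynomial of degree $d$ and the path is regular. In Section 2 we describe a certified form of the elevator method of [8]. In Section 3 we compare it with an arbitrary ideal run of $N$ steps, each of which must be safe for every $h\in[0,1]$. The algorithm takes at most

* $N(nd)^{O(\log\log\kappa)}$ steps if the ideal correctors converge quadratically (Theorem 3.1);
* $N(nd\log\kappa)^{O(1)}$ steps if they pass a Kantorovich-type test with a fixed margin, in norms that may vary from point to point (Theorem 3.3).

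It is also within a polynomial factor of the smallest tube certificate of given order and margin (Theorem 3.4). In Section 4 we show that the first bound has the right order in the exponent, for all algorithms, assuming the randomized exponential time hypothesis.

High order predictors, and step control by the nearest complex singularity, are known ideas [13, 20]. Our contribution is the comparison with the ideal method and the proof that it is tight. We make no claim of practical efficiency.

## §2. A CERTIFIED ELEVATOR ALGORITHM

Let $H:R^{n+1}\to R^n$ be a polynomial map of degree at most $d$, $d\ge2$, given by its monomials and rational coefficients. Write $t=y_{n+1}$. We use Euclidean and operator norms, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are to base 2. By $H'_{-i}$ we mean $H'$ without column $i$, and $\sigma(H')$ is the $n$th singular value of $H'$.

The input consists of $H$, a rational zero $y^0$ with $t=0$, and a power of two $\kappa\ge100(n+1)$. Its bit length, with $d$ in unary, is $L$. We assume that a curve of zeros $y(p)$, parametrized by arc length, runs from $y(0)=y^0$ to a point with $t(\bar p)=1$, and that

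$$
\begin{aligned}
&\text{(i)} && \|H'(z)\|,\ \|H''(z)\|\le\kappa\quad\text{for } z\in C^{n+1},\ \|z\|\le10,\\
&\text{(ii)} && \|y(p)\|\le2\ \text{ and }\ \sigma(H'(y(p)))\ge1/\kappa\quad\text{for }0\le p\le\bar p,\\
&\text{(iii)} && \dot t(0)>0,\ \text{ and }\ \dot t(p)\ge1/\kappa\ \text{ whenever } t(p)\ge1-1/\kappa .
\end{aligned}\tag{2.1}
$$

The **path following problem** is to compute a point within $1/\kappa$ of $y(\bar p)$. After scaling the first $n$ variables, every regular path that crosses the slab $0\le t\le1$, meeting its boundary transversally, satisfies (2.1) for large $\kappa$. Turning points are allowed. Complex systems with a real parameter are included by separating real and imaginary parts.

We shall use one local fact repeatedly.

**Lemma 2.1.** Let $z\in C^{n+1}$ and $a\in C^n$ satisfy
$$\|z\|\le9,\qquad \gamma\equiv\|H'_{-i}(z)^{-1}\|\le\kappa^4,\qquad \|H(z)-a\|\le\kappa^{-11}.$$
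Then $\|H'_{-i}(z')^{-1}\|\le2\gamma$ on the ball $\|z'-z\|\le\kappa^{-6}$. This ball contains exactly one $y$ with $y_i=z_i$ and $H(y)=a$, and
$$\|y-z\|\le2\gamma\|H(z)-a\|.$$
The point $y$ depends holomorphically on $(z,a)$ and is real for real data.

**Proof:** On the ball, $\|I-H'_{-i}(z)^{-1}H'_{-i}(z')\|\le\kappa^4\kappa\,\kappa^{-6}\le\frac12$. This gives the first claim. It also shows that
$$w\mapsto w-H'_{-i}(z)^{-1}(H(z+w)-a),\qquad w_i=0,\tag{2.2}$$
contracts the ball $\|w\|\le\kappa^{-6}$ with factor $\frac12$. The origin moves by at most $\kappa^{-7}$, so there is a unique fixed point, which is interior. The rest follows from uniqueness and the implicit function theorem. ∎

Put
$$\eta=\kappa^{-20},\qquad m=30\log\kappa,\qquad\beta=\kappa^{-20m}.$$
As in [8], let $u_j(z)=\pm(-1)^j\det H'_{-j}(z)$. The common sign is chosen so that $u_{n+1}(y^0)>0$. Then $\dot y=u/\|u\|$ along the path.

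At the start of step $k$ we hold a rational point $z$ within $\beta$ of a point $y^k=y(p^k)$. Initially $z=y^0$. The step is as follows.

1. Choose $i$ to maximize $|u_i(z)|$, and let $\epsilon=\operatorname{sgn}u_i(z)$.
2. Compute the Taylor polynomial $P(s)$ of degree $m$ of the curve $H(y)=H(z)$ through $z$, in the parameter $s=y_i-z_i$.
3. Let $r=r_k$ be the largest of $\frac12,\frac14,\dots$ such that, for all real $|s|\le r$,
$$\|P(s)\|\le9,\qquad\|H'_{-i}(P(s))^{-1}\|_F\le\kappa^4,\qquad\|H(P(s))\|\le\kappa^{-26}.\tag{2.3}$$
4. If $P_{n+1}(\epsilon s)\ge1-\kappa^{-3}$ for some $s\in[0,r]$, let $s^*$ be the least such $s$. Output $P(\epsilon s^*)$ to accuracy $\kappa^{-2}$ and stop.
5. Otherwise let $y^{k+1}$ be the zero of $H$ that Lemma 2.1 assigns to $P(\epsilon r)$. Compute it to accuracy $\beta$ by iterating (2.2).

To analyze a step, let $v=u(z)/\|u(z)\|$. If $w_i=0$, the distance from $w$ to the line through $v$ is at least $|v_i|\|w\|\ge\|w\|/\sqrt{n+1}$. Since $\sigma(H'(z))\ge1/(2\kappa)$, we get $\|H'_{-i}(z)^{-1}\|\le2\kappa\sqrt{n+1}$. By Lemma 2.1,
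$$\|H'_{-i}(z')^{-1}\|_F\le\kappa^2\quad\text{for }\|z'-z\|\le\kappa^{-6}.\tag{2.4}$$

For complex $z',s$ with $\|z'-z\|,|s|\le\kappa^{-13}$, apply the lemma at $z'+se_i$ with $a=H(z')$. This gives a holomorphic map $\psi(z',s)$ with $\|\psi(z',s)-z'\|\le\kappa^4|s|$. The polynomial $P$ is the Taylor polynomial of $\psi(z,\cdot)$.

The lemma also gives a zero $\hat y$ of $H$ with $\hat y_i=z_i$ and $\|\hat y-z\|\le\kappa^4\beta$. Put $\varphi(s)=\psi(\hat y,s)$. By uniqueness,
$$H(y)=0\ \text{ and }\ \|y-z\|\le\kappa^{-13}\quad\text{imply}\quad y=\varphi(y_i-z_i).\tag{2.5}$$

Call $\rho\in(0,1]$ **admissible** if $\varphi$ extends holomorphically to $|s|<\rho$ with
$$\|\varphi(s)\|\le6,\qquad\|H'_{-i}(\varphi(s))^{-1}\|\le\kappa^3.$$
By (2.4), $\kappa^{-13}$ is admissible.

**Proposition 2.2.** If $\rho$ is admissible, then $r\ge\rho/4$. In particular, $r\ge\kappa^{-14}$.

**Proof:** Let $c_j(z')$ be the Taylor coefficients of $\psi(z',\cdot)$. Since $\|\psi\|\le3$, we have $\|c_j(z')\|\le3\kappa^{13j}$. For $j\le m$, the Schwarz lemma gives
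$$\|c_j(\hat y)-c_j(z)\|\le6\kappa^{13j+13}\kappa^4\beta\le\kappa^{-31}.$$
Admissibility gives $\|c_j(\hat y)\|\le6\rho^{-j}$ for all $j$. Hence, for $|s|\le\rho/2$,
$$\|P(s)-\varphi(s)\|\le6\cdot2^{-m}+2\kappa^{-31}\le7\kappa^{-30}.\tag{2.6}$$
By (2.1)(i) and Lemma 2.1 at $\varphi(s)$, the test (2.3) holds for these $s$. ∎

A real rational map $R$ on $[0,1]$ has **degree at most $D$** if $R=A/a$, where $a$ and the components of $A$ are polynomials of degree at most $D$, and $a$ has no zero on $[0,1]$. We say that $R$ **traces** the arc $[p',p'']$ if
$$\|R(h)-y(p(h))\|\le\eta,\qquad0\le h\le1,$$
for some continuous $p:[0,1]\to[0,\bar p]$ with $p(0)=p'$ and $p(1)=p''$.

**Proposition 2.3.** Under (2.1), the algorithm solves the path following problem, and each step takes $L^{O(1)}$ bit operations. In each step but the last, $y^{k+1}=y(p^{k+1})$ with $p^{k+1}>p^k$, and $h\mapsto P(\epsilon rh)$ traces $[p^k,p^{k+1}]$.

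**Proof:** By (2.3) and Lemma 2.1, there is an analytic arc of zeros $\tilde\varphi(s)$, $|s|\le r$, with
$$\tilde\varphi_i(s)=z_i+s,\qquad\|\tilde\varphi(s)-P(s)\|\le2\kappa^{-22}.$$
On this arc $H'_{-i}$ is nonsingular, so near each of its points the zero set is a graph over $y_i$.

For $|s|\le2\beta$, (2.5) and (2.6) show that $\tilde\varphi(s)=\varphi(s)$, and this point is within $3\kappa^4\beta$ of $z$. In particular $y^k=\tilde\varphi(s_0)$ with $|s_0|\le\beta$. By (2.4), $u_i(y^k)$ has the sign $\epsilon$. Thus the path runs from $y^k$ along $\tilde\varphi$ until it reaches $\tilde\varphi(\epsilon r)$ or ends.

Assume inductively that $t(p^k)\le1-\kappa^{-3}/2$. If the algorithm does not stop, then $t<1$ on this whole piece. Hence $y^{k+1}=\tilde\varphi(\epsilon r)$ is on the path, $p^{k+1}\ge p^k+r-\beta$, and the inductive assumption persists. For the tracing claim, match $P(\epsilon rh)$ with $\tilde\varphi(\epsilon rh)$, and adjust the matching on $rh\le2\beta$ so that it starts at $s_0$.

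As $r\ge\kappa^{-14}$, the algorithm stops. In the last step, $t<1$ on the arc up to $\tilde\varphi(\epsilon s^*)$. So $P(\epsilon s^*)$ is within $\eta$ of a point $y(p)$, namely $\tilde\varphi(\epsilon s^*)$, or $y^k$ if $s^*\le\beta$. Here $t(p)\ge1-2\kappa^{-3}$, and (2.1)(iii) gives $\bar p-p\le2\kappa^{-2}$. The output is therefore correct.

It remains to bound the cost. With $y=z+se_i+w$ and $w_i=0$, the equation $H(y)=H(z)$ takes the form $w=\Phi(s,w)$. The polynomial $\Phi$ has no constant term and no term linear in $w$ alone. Its coefficients have a common denominator $Q$ of polynomial length. By induction, $Q^{2j-1}c_j(z)$ is integral for $j\ge1$. Together with $\|c_j\|\le3\kappa^{13j}$, this shows that $P$ has polynomial length. Each $c_j$ is found exactly from the earlier ones by one substitution and one linear solve.

Items 3 and 4 concern the signs of univariate polynomials of degree at most $2ndm$ and of polynomial length. They take polynomial time [2], and at most $14\log\kappa$ values of $r$ are tried. Item 5 takes $O(m\log\kappa)$ iterations, each rounded to $O(m\log\kappa)$ bits. ∎

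## §3. COMPARISON WITH THE IDEAL PREDICTOR-CORRECTOR METHOD

We assume (2.1) throughout this section. Given a point $y(p')$, a unit vector $b$ and a length $\Delta>0$, put
$$z^0(h)=y(p')+h\Delta b,\qquad G(z)=\big(H(z),\ b\cdot(z-z^0(h))\big),$$
$$z^{j+1}(h)=z^j(h)-G'(z^j(h))^{-1}G(z^j(h)).\tag{3.1}$$
These data form an **ideal step** from $p'$ to $p''$ if, for every $h\in[0,1]$, the iterates are defined and converge to $y(p(h))$. Here $p(h)$ is required to be continuous, with $p(0)=p'$ and $p(1)=p''$. The steps constructed in [8, Proposition 3.3] are of this kind. A step that lands correctly for $h=1$ but fails for some smaller $h$ is not.

An **ideal run** of $N$ steps is a partition of $[0,\bar p]$ into $N$ ideal steps. Nothing is assumed about how its directions and lengths are found.

The run **needs at most $J$ corrections** if always $\|z^J(h)-y(p(h))\|\le\eta$. It is **quadratically convergent** if each predictor is an approximate zero in the usual sense, that is,
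$$\|z^j(h)-y(p(h))\|\le2^{1-2^j}\|z^0(h)-y(p(h))\|\quad\text{for all }j\text{ and }h.\tag{3.2}$$

**Theorem 3.1.** If some ideal run of $N$ steps needs at most $J$ corrections, the algorithm of §2 stops within
$$O\big(N\,n^5d^2(nd+1)^{3J}\log\kappa\big)$$
steps. If some ideal run of $N$ steps is quadratically convergent, the algorithm stops within $N(nd)^{O(\log\log\kappa)}$ steps, and hence in time $NL^{O(\log\log\kappa)}$.

The hypothesis concerns only real points, whereas Proposition 2.2 needs complex discs. The next proposition bridges the two. Its logarithmic count of discs is in the spirit of Yomdin's analytic parametrizations [21].

**Proposition 3.2.** Suppose that a rational map $R$ of degree at most $D$ traces $[p',p'']$. Then the number of steps with $p'\le p^k<p^{k+1}\le p''$ is $O(n^5d^2D^3\log\kappa)$.

**Proof:** Fix $i$, and consider only those of these steps that use coordinate $i$. Let $h_k$ be the first $h$ with $p(h)=p^k$. The intervals $(h_k,h_{k+1})$ are disjoint. Let $I_k$ be the open interval with endpoints $R_i(h_k)$ and $R_i(h_{k+1})$. Its length differs from $r_k$ by at most $2\eta+\beta$, so
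$$r_k/2\le|I_k|\le2r_k .$$
In particular $R_i$ is not constant. Every point of $I_k$ has a preimage under $R_i$ in $(h_k,h_{k+1})$. Hence each real number lies in at most $D$ of the $I_k$.

Let $\mathcal F$ consist of the components of $R$, the components of $H(R)$, and the entries of $H'_{-i}(R)^{-1}$. The inverse exists at $h_k$ by (2.4). These are $(n+1)^2$ rational functions of $h$, each of degree at most $E=ndD$.

Let $Z$ consist of $\infty$, the critical points of $R_i$ on the Riemann sphere, and the zeros and poles of the nonzero members of $\mathcal F$. Let $\Sigma$ consist of $0$ and the finite values of $R_i$ on $Z$. Then $|\Sigma|=O(n^2E)$.

For a given step, put $\tau=R_i(h_k)$ and $\varrho=\operatorname{dist}(\tau,\Sigma)\le3$. We claim that
$$r_k\ge\frac{\varrho}{160E}.\tag{3.3}$$
Put $\rho=\varrho/(40E)$. By Proposition 2.2, it suffices to show that $\rho$ is admissible. We may assume that $\rho>\kappa^{-13}$.

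The disc $|\zeta-\tau|<\varrho$ contains no critical value of $R_i$. So $R_i$ has a univalent inverse $g$ on this disc with $g(\tau)=h_k$, and $g$ omits $Z$. Koebe's one-quarter and growth theorems [7, Chapter 2] give, for finite $a\in Z$ and $\lambda=|\zeta-\tau|/\varrho$,
$$|a-h_k|\ge\tfrac14\varrho|g'(\tau)|,\qquad|g(\zeta)-h_k|\le\frac{\lambda}{(1-\lambda)^2}\,\varrho|g'(\tau)| .$$
If $|\zeta-\tau|\le2\rho$, then $\lambda\le1/(20E)$, and therefore
$$|g(\zeta)-h_k|\le\frac{|a-h_k|}{4E}.$$
A nonzero $f\in\mathcal F$ has at most $2E$ linear factors in its reduced numerator and denominator together. It follows that
$$|f(g(\zeta))|\le\Big(1-\frac1{4E}\Big)^{-2E}|f(h_k)|\le2|f(h_k)| .$$

Now $R(h_k)$ is within $\eta$ of $y^k$. Using (2.1) and (2.4), we find that $Y(\zeta)=R(g(\zeta))$ satisfies, for $|\zeta-\tau|\le2\rho$,
$$Y_i(\zeta)=\zeta,\qquad\|Y\|\le5,\qquad\|H(Y)\|\le2\kappa^{-19},\qquad\|H'_{-i}(Y)^{-1}\|_F\le2\kappa^2 .$$
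Lemma 2.1 turns $Y$ into a holomorphic family $\chi(\zeta)$ of exact zeros, with
$$\chi_i(\zeta)=\zeta,\qquad\|\chi-Y\|\le8\kappa^{-17},\qquad\|H'_{-i}(\chi)^{-1}\|\le\kappa^3 .$$
By (2.5), $\chi(\zeta)=\varphi(\zeta-z_i)$ for $\zeta$ near $\tau$. Since $|\tau-z_i|\le2\eta<\rho$, the map $s\mapsto\chi(z_i+s)$ extends $\varphi$ to $|s|<\rho$. Thus $\rho$ is admissible, and (3.3) holds.

Finally, let
$$W(\xi)=\sum_{a\in\Sigma}\frac1{|\xi-a|+\kappa^{-14}} .$$
On $I_k$ we have $W\ge1/(\varrho+3r_k)\ge1/(163Er_k)$. Hence $\int_{I_k}W\ge1/(326E)$. On the other hand,
$$\sum_k\int_{I_k}W\le D\int_{-3}^3W=O(D|\Sigma|\log\kappa).$$
So $O(n^2DE^2\log\kappa)$ steps use coordinate $i$. Summing over $i$ completes the proof. ∎

If $[0,\bar p]$ is partitioned into $N$ arcs, at most $N$ steps escape this count: the last one, and those that pass a division point. Thus, if each arc is traced by a map of degree at most $D$, the total number of steps is
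$$O(Nn^5d^2D^3\log\kappa).\tag{3.4}$$

**Proof of Theorem 3.1.** The map $z^0$ has degree 1. Suppose that $z^j=A/a$ has degree at most $D_j$. Then $z^{j+1}$ solves the linear system
$$H'(z^j)z^{j+1}=H'(z^j)z^j-H(z^j),\qquad b\cdot z^{j+1}=b\cdot z^0(h).$$
Multiply the first $n$ equations by $a^d$. Their coefficients become polynomials of degree at most $dD_j$. The determinant is $a^{nd}\det G'(z^j)$, which has no zero on $[0,1]$. By Cramer's rule, $D_{j+1}\le ndD_j+1$.

So $z^J$ has degree at most $(nd+1)^J$, and it traces the arc of its step. The first claim follows from (3.4).

The vector $y(p(h))-z^0(h)$ is the component of $y(p(h))-y(p')$ normal to $b$, so its norm is at most 4. Under (3.2) we may therefore take $J=\lceil\log(20\log\kappa+3)\rceil$. ∎

The factor becomes polynomial when the ideal steps satisfy the hypothesis of a convergence theorem. At a predictor $z^0=z^0(h)$, consider the multilinear maps
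$$T_j=G'(z^0)^{-1}G^{(j)}(z^0)/j!.$$
Let $0<\theta\le\frac12$. We say that an ideal run has **margin $\theta$** if, for each step and each $h$, there is a norm $|\cdot|$ on $R^{n+1}$ such that
$$\sum_{j\ne1}|T_j|\le1-\theta,\qquad|y(p(h))-z^0(h)|\le1,\qquad\|w\|\le\kappa|w|\ \text{ for all }w.\tag{3.5}$$
The norm may depend on $h$ in any way.

To see what (3.5) means, scale a norm so that the first Newton correction $-T_0$ has length $\frac12$. For quadratic $H$, the first inequality then says that Kantorovich's number is at most $\frac12-\theta$. This is the affine invariant form, with a margin, of the test used in [8, Theorem 3.1]. For any degree, the inequality holds with $\theta=\frac16$ when Smale's number $\alpha$ [19] is at most $\frac18$.

**Theorem 3.3.** If some ideal run of $N$ steps has margin $\theta$, the algorithm stops within $N(nd\,\theta^{-1}\log\kappa)^{O(1)}$ steps.

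**Proof:** Fix a step and $h$. The correction $w=y(p(h))-z^0(h)$ is a fixed point of $\Phi(w)=-\sum_{j\ne1}T_jw^j$. Let $M(r)=\sum_{j\ne1}|T_j|r^j$.

Since $M$ is convex and $M(1)<1$, it has exactly one fixed point $r_*$ in $[0,1]$, and $M'(r_*)<1$. A fixed point of $\Phi$ with $|w|\le1$ satisfies $|w|\le M(|w|)$, and so $|w|\le r_*$. On that ball $\Phi$ is a contraction. Hence $\Phi$ has only one fixed point in the unit ball.

The equation $w=\lambda\Phi(w)$ has a formal solution $\sum_{l\ge1}w_l\lambda^l$, which is majorized by the formal solution of $V=\lambda M(V)$. For $\lambda=1/(1-\theta)$, the iterates of $V\mapsto\lambda M(V)$ from $0$ stay at most 1. Hence
$$\sum_l|w_l|(1-\theta)^{-l}\le1 .$$
So $\sum w_l$ is the correction, and its first $l_0=O(\theta^{-1}\log(\kappa/\theta))$ terms give it to Euclidean accuracy $\eta$.

Each $w_l$ is a form of degree $l$ in the entries of the $T_j$, and this form does not depend on the norm. The entries are polynomials in $h$ of degree at most $2nd$, divided by $\det G'(z^0(h))$. Therefore $z^0+w_1+\dots+w_{l_0}$ is a rational map of degree $O(ndl_0)$ that traces the arc. Apply (3.4). ∎

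The same conclusion holds for enclosure methods. A **tube of order $q\ge1$ and margin $\theta$** consists of

* an $n$-dimensional subspace $X$ with a norm $|\cdot|$ such that $\|w\|\le\kappa|w|$;
* a curve $c(h)$ and linear maps $A(h):R^n\to X$, both polynomial in $h$ of degree at most $q$.

Put $T(h,w)=w-A(h)H(c(h)+w)$. We require that an arc of the path have the form $y(p(h))=c(h)+w(h)$, with $p$ continuous and $w(h)\in X$, and that for $0\le h\le1$
$$|T(h,w)|\le1\ \text{ if }|w|\le1,\qquad|w(h)|\le1-\theta,\qquad\big|(I-\partial_wT(h,w(h)))^{-1}\big|\le1/\theta .\tag{3.6}$$

Krawczyk's test with contraction factor $1-\theta$ implies (3.6); see [10, Theorem 2.1]. So does the Rouché test of [17] with score at most $1-\theta$. Indeed, in that case $T+a$ has a unique simple fixed point in the unit polydisc for $|a|<\theta$, and Cauchy's estimate in $a$ gives the last inequality.

**Theorem 3.4.** If the path can be partitioned into the arcs of $N$ tubes of order $q$ and margin $\theta$, the algorithm stops within $N(ndq\,\theta^{-1}\log\kappa)^{O(1)}$ steps.

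**Proof:** Fix a tube and $h_0\in[0,1]$. The polynomial $U(a,v)=T(h_0+a,w(h_0)+v)$ has degree at most $\ell=(d+1)q$. If $|a|,|v|\le\theta$, then $|U(\lambda a,\lambda v)|\le1$ for $\lambda$ in an interval of length at least 1 containing 0.

By Markov's inequality, applied $j$ times, the $j$th derivative in $\lambda$ at $0$ has norm at most $(2\ell^2)^j$. By polarization, the $j$-linear part of $U$ has norm at most $C^j$ with respect to $\max(|a|,|v|)$, where $C=6\ell^2/\theta$.

By the implicit function theorem, $w$ is analytic on $[0,1]$. The Taylor series of $w(h_0+a)-w(h_0)$ is majorized by the formal solution of
$$V=\theta^{-1}\Big(Ca+\sum_{j\ge2}C^j(a+V)^j\Big).$$
At $V_0=\theta/(16C^2)$ and $a_0=\theta V_0/(2C)$, the right side is at most $V_0$. So the $l$th Taylor coefficient has norm at most $a_0^{-l}$.

On $|a|\le a_0/2$, truncation at degree $O(\log\kappa)$ therefore gives Euclidean accuracy $\eta$. Thus $[0,1]$ splits into $O(1/a_0)$ intervals, on each of which a polynomial of degree $O(q+\log\kappa)$ is within $\eta$ of $y(p(h))$. The arcs traced on the intervals over which $p$ advances cover the arc of the tube. Apply Proposition 3.2 to each of them, as in (3.4). ∎

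## §4. A MATCHING LOWER BOUND

The gap between Theorems 3.1 and 3.3 is inherent. The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$. By [14], it implies the same statement for 3-colorability of graphs with $v$ vertices.

A **path follower** is any algorithm, possibly randomized, that solves the path following problem with probability at least $2/3$ on every input with $d=2$ that satisfies (2.1). Quadratic maps have globally Lipschitz derivatives, as is assumed in [8].

**Theorem 4.1.**

(a) Under the randomized exponential time hypothesis, there is a $c_0>0$ with the following property. For no constant $C$ does a path follower stop within time $NL^{C+c_0\log\log\kappa}$ on all inputs that have a quadratically convergent ideal run of $N$ steps.

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no path follower stops within time $NL^{O(1)}$ on all inputs that have an ideal run of $N$ steps needing at most $n$ corrections.

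Both statements hold already for $N=1$.

We shall build a path that scans all colorings of a graph and turns back if it meets a proper one. If there is none, a single ideal step covers the path. The letters $u$, $f$, $g$ and $Q$ have new meanings in this section.

Take a graph with $v=kl$ vertices and at least one edge. As in lower bounds for parameterized problems [6], split the vertices into blocks $0,\dots,k-1$ of size $l$. Each block has $M=3^l$ colorings, which we identify with the $M$ equal cells of a partition of $[0,1]$. Let $\mu\ge v$ be an integer to be chosen, and put
$$\omega=32M^2\mu,\qquad F=(2\omega)^{k+3},\qquad\delta=4F^2e^{-\mu/v^2}.$$
Our choices will make $\delta\le\frac12$.

Let $Q=1-C_\omega^2$, where $C_\omega$ is the Chebyshev polynomial of degree $\omega$. Then $Q(\sin\vartheta)=\sin^2\omega\vartheta$. Thus
$$Q(0)=Q'(0)=Q(1)=0,\qquad|Q'|\le2\omega^2\ \text{ on }[0,1],$$
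and $Q$ maps every subinterval of $[0,1]$ of length $1/(2M)$ onto $[0,1]$.

Put $u_0=u$ and $u_{j+1}=Q(u_j)$. Color the blocks independently at random: block $j$ receives the cell that contains $S_j/\omega$, where $S_j$ is binomial with parameters $\omega$ and $u_j$. Let $g(u)$ be the expected fraction of properly colored edges, and put
$$f(u)=u_{k+2}\,g(u)^\mu .$$
Then $f$ is a polynomial of degree at most $F$, and $0\le f\le1$ on $[0,1]$. Both $f$ and $f'$ vanish at $0$ and at $1$.

**Lemma 4.2.** If the graph is not 3-colorable, then $f(u)\le\delta u/4$ on $[0,1]$. If it is 3-colorable, then $f(u)\ge3/4$ for some $u\in[0,1]$.

**Proof:** In the first case $g\le1-1/v^2$, while $u_{k+2}\le(2\omega^2)^{k+2}u\le F^2u$.

In the second case, fix a proper coloring. Start from $u_{k+2}=1$ and choose preimages under $Q$, so that for $j<k$ the point $u_j$ lies in the middle half of the cell of block $j$. By Chebyshev's inequality, each block receives the wrong cell with probability at most $4M^2/\omega$. An edge meets at most two blocks. Hence $g\ge1-1/(4\mu)$ and $f\ge3/4$. ∎

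We now express this by quadratic equations. Introduce unknowns $w_{j,i}$ for the powers $u_j^i$, where $0\le j\le k+1$ and $i\le2\omega$, and write $w_{j,1}=u_j$. The probability of a cell is an affine function of the $w_{j,i}$. So $g=\Gamma(w)$ for a quadratic polynomial $\Gamma$ in the $w_{j,i}$ with $j<k$. The coefficients of $\Gamma$, and the coefficients $Q_i$ of $Q$, have length $O(\omega)$.

For a level $c\in[\frac14,\frac12]$, and with $f_0=u_{k+2}$, consider
$$
\begin{aligned}
&w_{j,i+1}=u_jw_{j,i},\qquad u_{j+1}=\sum_{i\ge2}Q_iw_{j,i},\qquad g=\Gamma(w),\\
&f_{i+1}=gf_i\quad(0\le i<\mu),\\
&c(x^2-1)+f_\mu=0,\qquad t=\tfrac12+x(u-\tfrac12).
\end{aligned}\tag{4.1}
$$
These are $n=\Theta(k\omega)$ equations in $n+1$ unknowns. Call all unknowns other than $u,x,t$ *auxiliary*.

We obtain $H$ by using $\lambda$ times each auxiliary unknown as a coordinate. Here $\lambda\le1/n$ is a power of two, fixed in Lemma 4.4. The starting point is the solution with $u=0$, $x=1$, $t=0$. There all auxiliary unknowns except $g$ vanish.

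Let $\xi$ be a power of two with $1/(2000F)<\xi\le1/(1000F)$. Choose $c$ uniformly among the multiples of $\xi$ in $[\frac14,\frac12]$.

**Lemma 4.3.** One can specify $\kappa$, with $\log\kappa$ polynomial in $\omega$ and $\log(1/\lambda)$, so that the following holds. If the graph is not 3-colorable, then (2.1) holds and the path ends with $x=1$. If it is 3-colorable, then with probability at least $0.9$, (2.1) holds and the path ends with $x=-1$.

**Proof:** The solution set is a graph over the plane curve $cx^2=c-f(u)$. If the graph is not 3-colorable, then $x\ge\frac12$ along the path, which runs to $(u,x,t)=(1,1,1)$.

Suppose that the graph is 3-colorable. The set $\{u\in[0,1]:|f'(u)|\le0.01\}$ has at most $2F$ components. Their images under $f$ are intervals of total length at most $0.01$. At most $0.01/\xi+6F\le0.016/\xi$ levels lie within $\xi$ of these images, out of at least $0.25/\xi$. So, with probability at least $0.9$, every point of the curve with $0\le u\le1$ satisfies
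$$|f'(u)|>0.01\quad\text{or}\quad cx^2>\xi .\tag{4.2}$$
The path then runs with $x>0$ to the first root $u^*$ of $f=c$, turns, and returns with $x<0$ to $(u,x,t)=(0,-1,1)$.

We check (2.1) in both cases. Condition (i) follows from the lengths of the coefficients. Along the path all unknowns of (4.1) lie in $[-1,1]$, so $\|y\|\le2$.

The system is triangular. The minors of $H'$ that omit the columns of $u$ and of $x$ are $\pm2cx\lambda^{2-n}$ and $\pm f'(u)\lambda^{2-n}$. By (4.2), which also holds in the first case, one of them has modulus at least $\min(0.01,\sqrt\xi)$. Dividing by $\|H'\|^{n-1}$ gives a lower bound for $\sigma(H')$. This proves (ii).

At the start $dt/du=1$. If $t\ge1-1/\kappa$, then $u$ and $x$ are each within $2/\kappa$ of their values at $(1,1)$ or at $(0,-1)$. Markov's inequality gives $|f'|\le2F^2$ and $|f''|\le4F^4$. In particular $u^*\le1-1/(8F^2)$, so for large $\kappa$ only the corner at which the path ends can occur.

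Near that corner $dx/du=O(F^4/\kappa)$. Thus $t$ increases along the path there, with $|dt/du|\ge\frac12$. Each auxiliary unknown is a polynomial in $u$ of degree at most $F$ with values in $[0,1]$, so its derivative has modulus at most $2F^2$. This proves (iii). ∎

**Lemma 4.4.** One can specify $\lambda$, with $\log(1/\lambda)=O(\omega+\log F)$, so that the following holds if the graph is not 3-colorable. The coordinate direction of $u$ and the length $\Delta=1$ form an ideal step over the whole path. Its errors $\varepsilon_j=\|z^j(h)-y(p(h))\|$ satisfy
$$\varepsilon_0\ge h/2,\qquad\varepsilon_j\le3h\,\delta^{\,2^{\max(0,\,j-k-1)}}\quad(j\ge1).\tag{4.3}$$

**Proof:** The corrector keeps $u=h$. It commutes with the scaling, so we work with (4.1). Newton's method updates a product equation $a=a'a''$ by
$$a_+=a'a''_++a'_+a''-a'a'' .\tag{4.4}$$
Call a value *exact* if it is the value on the path at $u=h$.

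We claim that after $j\le k+2$ iterations, $u_0,\dots,u_j$ and the powers of $u_0,\dots,u_{j-1}$ are exact, while all other $u$'s and $w$'s are zero. This is true for $j=0$. In the next iteration, (4.4) becomes ordinary multiplication at each stage whose $u_i$ is exact and unchanged. So the powers of $u_j$, and then $u_{j+1}$, become exact. The higher powers of $u_{j+1}$ stay zero, because both old factors in (4.4) are zero. Since $Q$ has no constant or linear term, all later stages stay zero as well. This proves the claim.

Consequently $g$ is exact from iteration $k+1$ on. The $f_i$ are zero through iteration $k+1$, and exact from iteration $k+2$ on.

Thus $x=1$ through iteration $k+1$. Afterwards $x$ follows Newton's square root iteration towards $x(h)=\sqrt{1-f(h)/c}$. By Lemma 4.2, $0\le1-x(h)\le\delta h$. The iterates stay in $[\frac12,1]$, so $G'$ is always nonsingular, and each new error in $x$ is at most the square of the old one. Hence
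$$|x^j-x(h)|\le h\,\delta^{\,2^{\max(0,\,j-k-1)}}.$$
For $j\ge1$, the error in $t$ is $|h-\frac12|$ times the error in $x$. For $j=0$, it is $t(h)\ge h/2$.

The auxiliary errors vanish for $j\ge k+2$. Before that, each auxiliary unknown other than $g$ is zero or exact, and its exact value lies in $[0,\min(1,2F^2h)]$. The iterates of $g$ after the initial one have the form $\Gamma(w)+\Gamma'(w)(w_+-w)$. They and $g(h)$ are therefore within $2^{O(\omega)}F^2h$ of $g(0)$.

So the auxiliary errors have Euclidean norm at most $\Lambda h$, for an explicit $\Lambda=2^{O(\omega)}F^2$. Taking $\lambda\le\min(1/n,\delta/\Lambda)$ gives (4.3). ∎

**Proof of Theorem 4.1.** Suppose that a path follower obeys the stated time bound. Given a graph, build the input above and run the follower for the time allowed when $N=1$. Declare the graph not 3-colorable exactly when the follower returns a point with $x>0$.

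If the graph is 3-colorable, Lemma 4.3 shows that this happens with probability at most $1/3+0.1$. If it is not, this happens with probability at least $2/3$, provided that the step of Lemma 4.4 is of the kind named in the theorem. A constant number of repetitions then decides 3-colorability. It remains to choose the parameters.

(a) Add isolated vertices so that $v=k^2$, and take $l=k$ and $\mu=4^k$. Then $\log F=O(k^2)$, and for large $k$
$$\delta=4F^2e^{-4^k/k^4}\le2^{-2^{k+3}} .$$
By (4.3), for all $j\ge1$,
$$\varepsilon_j\le3h\,2^{-2^{j+2}}\le2^{1-2^j}\varepsilon_0 .$$
So the step is quadratically convergent.

The numbers $L$ and $\log\kappa$, and the time needed to build the input, are $2^{O(k)}$. The whole test therefore takes time
$$2^{O(k)}L^{C+c_0\log\log\kappa}\le2^{c_1c_0v+O(\sqrt v)},$$
where $c_1$ is an absolute constant. For small $c_0$ this contradicts the hypothesis.

(b) Take $l=1$, $k=v$ and $\mu=v^4$. Then $\delta\le\frac12$ for large $v$, and the input is built in polynomial time. By (4.3), the step needs $k+O(\log\log\kappa)\le n$ corrections. Hence 3-colorability is in BPP. ∎

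In the examples for (a), $\log\kappa$ is polynomially related to $n$. We have not determined whether the exponent in Theorem 3.1 is also necessary when $\kappa$ itself is polynomial in $n$.
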